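# Cliffs Change the Exponent: Stochastic $(L_0,L_1)$-Smooth Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jin, Fang and Wang (2020) showed that clipping finds an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function at a cost whose dominating term does not involve $L_1$. This suggests that steep cliffs in the landscape are asymptotically free. We show that the conclusion fails once algorithms may exploit the dimension. Under their assumptions, including almost surely bounded noise, every randomized algorithm in a fixed dimension $d\ge3$ needs $\tilde\Omega\big(\Delta L_1\epsilon^{-1}(\sigma/\epsilon)^{2-2/d}\big)$ stochastic gradients for small $\epsilon$. In dimension three this is $\tilde\Omega(\epsilon^{-7/3})$ for every $L_1>0$, whereas $\tilde{\mathcal O}(\epsilon^{-2})$ gradients suffice when $L_1=0$. Relaxed smoothness is therefore polynomially harder than ordinary smoothness. The hard function is a maze whose cliffs conceal the altitudes of its rooms.

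## 1 Introduction

We study the non-convex problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)].$$
The aim is a point with $\|\nabla F(x)\|\le\epsilon$, and the cost is the number of stochastic gradients drawn. The objective obeys the following condition of J. Zhang et al. (2020).

**Definition 1.1.** A function $F\in C^2(\mathbb R^d)$ is $(L_0,L_1)$-smooth if $\|\nabla^2F(x)\|\le L_0+L_1\|\nabla F(x)\|$ everywhere.

For initial gap $\Delta$ and noise bound $\sigma$, Theorem 3.2 of B. Zhang et al. (2020) gives clipping the complexity
$$\mathcal O\big(\Delta L_0\sigma^2\epsilon^{-4}+\Delta L_1\sigma^2\epsilon^{-3}\big).\tag{1}$$
Their main conclusion is that $L_1$ appears only in a lower-order term. The known lower bounds that match (1) use dimensions that grow with $1/\epsilon$.

How far can (1) be improved in a fixed dimension? Can the improved bound still have a dominating term free of $L_1$? We show that the first term of (1) can be removed in dimension three, and that the answer to the second question is *negative*. Our contributions are as follows.

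- We prove a lower bound, nearly linear in $\Delta L_1$, in every fixed dimension $d\ge2$. It holds for all randomized algorithms with bounded additive noise, and it approaches the second term of (1) as $d$ grows.
- We give a companion upper bound for $d\le3$ whose dominating term, up to logarithms, involves $L_1$ and not $L_0$.
- Together these show that any $L_1>0$ raises the optimal exponent of $1/\epsilon$ in dimension three. To our knowledge, this is the first such separation between $L$-smooth and $(L_0,L_1)$-smooth unconstrained minimization.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max(t,0)$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide polylogarithmic factors. Implicit constants depend only on $d$.

### 1.1 Related Work

**Relaxed Smoothness.** Chen et al. (2023) and Koloskova et al. (2023), among others, recover the classical powers of $\epsilon$ under relaxed smoothness. Building on Arjevani et al. (2023), Liang and Luo (2026) prove that (1) is optimal under bounded variance. Theirs is the closest earlier lower bound. Its dimension grows polynomially with $1/\epsilon$, and its noise occasionally has size of order $\sigma^2/\epsilon$.

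**Stationary Points in Fixed Dimension.** For $L$-smooth functions with exact oracles, trapping algorithms and lower bounds are due to Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Zhou et al. (2026) give trapping algorithms that use only gradients. Our upper bound combines the parallel trap of Hollender and Zampetakis with numerical integration, and we claim no novelty for that technique. In one dimension, Chewi et al. (2023) hide a change of function value from gradient queries inside a short interval.

**Borrowed Tools.** Our random path is of the unpredictable kind constructed by Benjamini et al. (1998) and Häggström and Mossel (1998). Bubeck and Mikulincer used such paths for stationary points. Our information argument is a noisy version of the relational adversary method of Aaronson (2006). Imitating a non-conservative field by a gradient outside a small set goes back to Alberti (1991).

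## 2 Assumptions & Comparisons of Results

### 2.1 Assumptions

We keep the three assumptions of B. Zhang et al. (2020).

**Assumption 2.1.** A point $x_0$ with $F(x_0)-\inf F\le\Delta$ is given.

**Assumption 2.2.** $F$ is $(L_0,L_1)$-smooth.

**Assumption 2.3.** For every $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\|\nabla f(x,\xi)-\nabla F(x)\|\le\sigma$ almost surely.

An algorithm knows all parameters, may be randomized, and chooses its queries adaptively anywhere in $\mathbb R^d$. A query at $x$ returns $\nabla f(x,\xi)$ for a fresh sample $\xi$, and no function value. The output $\hat x$ need not have been queried. The algorithm *solves* the problem if $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $9/10$ on every instance.

### 2.2 Comparisons of Results

**Table 1.** Stochastic gradient complexities for small $\epsilon$.

| Result | Dimension | Noise | Complexity |
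|---|---|---|---|
| Clipping (B. Zhang et al., 2020) | any | bounded | $\mathcal O(\Delta L_0\sigma^2\epsilon^{-4}+\Delta L_1\sigma^2\epsilon^{-3})$ |
| Liang and Luo (2026) | grows with $1/\epsilon$ | bounded variance | $\Omega(\Delta L_0\sigma^2\epsilon^{-4}+\Delta L_1\sigma^2\epsilon^{-3})$ |
| Theorem 3.1 | fixed $d\ge3$ | bounded | $\tilde\Omega(\Delta L_1\sigma^{2-2/d}\epsilon^{-3+2/d})$ |
| Theorem 3.2 | $d\le3$ | bounded | $\tilde{\mathcal O}((\Delta L_0+\sigma^2)\epsilon^{-2}+\Delta L_1\sigma^2\epsilon^{-3})$ |

In the first two rows, setting $L_1=0$ leaves the exponent unchanged. In dimension three it lowers the exponent by at least $1/3$.

## 3 Analysis in Fixed Dimension

### 3.1 Main Results

**Theorem 3.1 [Lower bound].** For each $d\ge2$ there are $c,C>0$ with the following property. Put $n=\Delta L_1/\epsilon$ and suppose that
$$\epsilon\le\min\{L_0/L_1,\ \sigma/C\},\qquad n\ge C,\qquad n/\log n\ge C(\sigma/\epsilon)^{2/d}.$$
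For every algorithm that makes at most
$$T=\frac{c\,n}{\log^3n}\Big(\frac\sigma\epsilon\Big)^{2-2/d}$$
queries, there is an instance on $\mathbb R^d$ satisfying Assumptions 2.1–2.3 on which $\|\nabla F(\hat x)\|\ge10\epsilon$ with probability at least $1/5$. The instance has the form $f(x,\xi)=F(x)+\langle\xi,x\rangle$.

In particular $\mathbb E\|\nabla F(\hat x)\|\ge2\epsilon$, so guarantees in expectation are covered too. For $d\ge3$ and fixed positive $\Delta,L_0,L_1,\sigma$, the hypotheses hold for all small $\epsilon$.

**Theorem 3.2 [Upper bound].** Let $d\le3$, $\sigma\ge\epsilon$ and $L_1\ge0$. The problem can be solved with
$$\tilde{\mathcal O}\Big(\frac{\Delta L_0+\sigma^2}{\epsilon^2}+\frac{\Delta L_1\sigma^2}{\epsilon^3}\Big)$$
queries.

**Corollary 3.3.** Let $d=3$ and fix $\Delta,L_0,\sigma>0$. The optimal complexity is $\tilde{\mathcal O}(\epsilon^{-2})$ for $L_1=0$. For every fixed $L_1>0$ it lies between $\tilde\Omega(\epsilon^{-7/3})$ and $\tilde{\mathcal O}(\epsilon^{-3})$.

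### 3.2 Proof Sketch

**Proof sketch of Theorem 3.1.** Relaxed smoothness permits a wall of polynomial height to have thickness $\tilde{\mathcal O}(1/L_1)$. Take this as the unit of length. We arrange about $M\times M$ rooms of side $\Theta(r)$, joined by doors into a tree. Floors and wall crests have slopes of order $\epsilon$. The floors descend to the end of a hidden path of $M$ rooms, and only there is the gradient small. Three features make the path expensive to follow.

- *Slopes are hidden by noise.* Reading a slope takes about $(\sigma/\epsilon)^2$ samples.
- *Doors are hidden by folding.* A folded wall has $r^d$ possible positions for its door, while a room can still be crossed in $\mathcal O(r)$ steps. We choose $r^d\approx(\sigma/\epsilon)^2$.
- *Altitudes are hidden by cliffs.* On a cliff the Hessian may be enormous. We store the unknown part of the height of each cliff in very thin random steps, which queries miss. The gradient is then indistinguishable from a non-conservative field that depends only on the nearby rooms.

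Finding the end of the path requires examining $\tilde\Omega(M)$ rooms, at $(\sigma/\epsilon)^2$ queries each. The gap allows $Mr=\tilde\Theta(n)$, which gives the theorem.

**Proof sketch of Theorem 3.2.** Within distance $\Theta(1/L_1)$, function values can be recovered by integrating noisy gradients. Dyadic integration recovers them on a whole two-dimensional face. Each round then either gains $\Omega(\epsilon/L_1)$ or traps an approximately stationary point in a box, which is shrunk by repeated cuts.

### 3.3 Discussions

**Where the difficulty lies.** By Lemma A.5 of B. Zhang et al. (2020), the Hessian is $\mathcal O(L_0+L_1^2\Delta)$ on $\{F\le F(x_0)\}$, independently of $\epsilon$. The change of exponent is thus caused by terrain above the initial value, which a descent method never visits.

**Optimality of clipping.** At $\epsilon=L_0/L_1$ the two terms of (1) coincide. In the range of Theorem 3.1, no algorithm in dimension $d$ then improves on clipping by more than a factor $\mathcal O((\sigma/\epsilon)^{2/d}\log^3n)$, even with bounded noise.

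## 4 Conclusion

The independence of $L_1$ in the dominating term of (1) does not extend to optimal bounds in fixed dimension. We have not determined the exact exponent in dimension three, which lies in $[7/3,3]$. The lower bound also relies on the oracle of Section 2.1, and does not cover function values or the reuse of one sample at several points.

## Appendix A. Properties of the Hard Functions

Write $x=(p,z)$ with $p\in\mathbb R^2$ and $z\in\mathbb R^{d-2}$; the variable $z$ is absent if $d=2$. Here and in Appendix B.1, geometric distances are $\ell_\infty$ distances. A point $x$ is *near* a planar set if $p$ is within distance $20r$ of it. Fix integers $r\ge4$ and $M=2^J\ge2$.

### A.1 The maze

Call the points of $\mathbb Z^2$ *posts* and the points of $\mathbb Z^2+(\frac12,\frac12)$ *cells*.

**Fences.** The horizontal fence is a lattice path from $(0,0)$ to $(10r,0)$. It makes $3r$ steps right, then $2r$ teeth, then $3r$ steps right. A tooth consists of $r$ steps up, one right, $r$ down and one right. The fence has $m=4r^2+10r$ edges, and its teeth lie in its *box* $[3r,7r]\times[0,r]$.

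Its *candidate sites* are the $r^d$ points $(p,z)$ where $p$ is the midpoint of an upward edge in one of the first $r$ teeth and $z\in\{1,\dots,r\}^{d-2}$. They are at mutual distance at least 1.

The vertical fence is obtained by swapping the two planar coordinates. Translates of the two fences by $10r\mathbb Z^2$ meet only at their endpoints, called *corners*. Their boxes are at mutual distance at least $2r$.

**Rooms.** Keep the fences that bound the rooms $(i,j)$, $0\le i,j\le M$, where room $(i,j)$ has south-west corner $10r(i,j)$. Put $R=10r(M+2)$. Join the corner $10r(M+1,M+1)$ to the right side of the square $[-R,R]^2$ by a horizontal segment. The fences and this segment form the *frame*. The cells of the square outside the rooms form the *yard*.

Join neighboring cells that are not separated by the frame. Each room is then a connected graph of diameter $\mathcal O(r)$, and the yard is connected with diameter $\mathcal O(Mr)$. Fix a breadth-first spanning tree in each, and mark one cell in every room.

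**Instances.** An instance $\omega$ specifies:

- a path of rooms $\pi_0=(0,0),\pi_1,\dots,\pi_M$, each step going east or north;
- for each fence $w$, one candidate $\zeta_w=(p_w,z_w)$, called its *site*. The site of the west fence of room $(0,0)$ is the same in all instances.

A room that the path enters from the south *opens* the site of its south fence. Every other room opens the site of its west fence. If $\zeta_w$ is open, the lattice edge through $p_w$ is a *door*. The *target* $c^*$ is the marked cell of $\pi_M$.

The door of each room leads to the yard or to a room with smaller $i+j$. Hence the fixed trees and the links through the doors form a spanning tree $\mathcal T$ of the cells. Identify the boundary of the square with one vertex $o$. By planar duality, the lattice edges not crossed by $\mathcal T$ form a spanning tree $\mathcal T^*$ on $o$ and the interior posts.

**Labels.** Let $A(c)$ be the distance from $c$ to $c^*$ in $\mathcal T$. Define $B$ on the frame as follows.

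- At the corner $10r(i,j)$, put $B=(i+j)m$.
- Along a fence without a door, and along the segment to $o$, $B$ increases by 1 per edge.
- If the door of a fence is its $(l+1)$-th edge, then $l+1\le m/2$. Let $B$ decrease by 1 along each of the first $l$ edges, stay equal across the door, and increase by $(m+l)/(m-l-1)\in[1,3]$ along each remaining edge.

Every fence ascends into its final corner. Of the two fences leaving the south-west corner of a room, exactly one starts by ascending. Every other corner has a single outgoing fence or segment, which ascends. So each interior post of the frame has exactly one higher neighbor on it, and the frame minus the doors is a subtree of $\mathcal T^*$ containing $o$.

The rest of $\mathcal T^*$ is a forest hanging from this subtree, and it does not depend on $\omega$. On this forest, let $B$ decrease by 1 per edge away from the subtree.

**Lemma A.1.**

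(a) Each cell other than $c^*$ has exactly one $\mathcal T$-neighbor with smaller $A$. Each interior post has exactly one $\mathcal T^*$-neighbor with larger $B$. We call these neighbors *parents*. Labels of neighbors in either tree differ by between 1 and 3. All labels are $\mathcal O(R^2)$ in absolute value, and $A=\mathcal O(Mr)$ on the yard.

(b) Consider the doors and the label differences along tree edges. Changing $\zeta_w$ changes these only near $w$. Replacing $\pi$ by a path $\pi'$ that agrees with it up to step $l_0$ changes them only near the rooms $\pi_l,\pi'_l$ with $l\ge l_0$.

*Proof.* Part (a) follows from the construction, since the route from the yard to $c^*$ passes through $M+1$ rooms.

For (b), the differences of $B$ on a fence depend only on its own door. The differences of $A$ in a room depend only on where its tree drains. A room off the path drains to its own door. The room $\pi_l$ drains to the door of $\pi_{l+1}$ if $l<M$, and to $c^*$ if $l=M$. The yard always drains to the fixed door of room $(0,0)$. $\square$

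### A.2 Walls, floors and crests

Tile the plane by squares of side $\frac12$ centered at $\frac12\mathbb Z^2$. Let $W_2$ be the union of the squares whose centers lie on $\mathcal T^*$ or outside $(-R,R)^2$. The remaining squares are those centered on $\mathcal T$.

Adding the squares of the doors to $W_2$ gives a set $\overline W_2$ that does not depend on $\omega$. The *wall* $W$ is $\overline W_2\times\mathbb R^{d-2}$ with a cube of side $\frac12$ removed around each open site.

Put $Q(x)=x+(-0.01,0.01)^d$. We shall use the fact that
$$\mathbf 1_W\text{ is monotone in each coordinate on every }Q(x).\tag{2}$$
Indeed, in a planar coordinate it jumps only at $\mathbb Z\pm\frac14$, and can only increase toward the nearest integer. In a $z$-coordinate it can only increase away from the nearby open site.

Let $\phi(t)$ equal 1 for $|t|\le0.4$, equal 0 for $|t|\ge0.6$, and be linear in between. For a cell or post $v$, put $\phi_v(p)=\phi(p_1-v_1)\phi(p_2-v_2)$. If $e$ is the unit vector along the edge from the parent of $v$ to $v$, put
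$$\alpha_v(p)=\langle p-v,e\rangle+|\langle p-v,e^\perp\rangle|.$$
For the target, put $\alpha_{c^*}(p)=\|p-c^*\|_1$. Summing over the cells $c$ and the interior posts $q$, define
$$a_2=\sum_c\phi_c\,[10A(c)+\alpha_c],$$
$$b_2=\sum_q\phi_q\,[10B(q)-\alpha_q]+\Big(1-\sum_q\phi_q\Big)\Big[10B(o)+\sum_{i=1}^2(|p_i|-R+1)_+\Big].$$

To extend these to $\mathbb R^d$, put
$$Z(p)=\sum_wz_w\min\{1,(2-2\operatorname{dist}(p,\text{box of }w)/r)_+\}.$$
At most one summand is non-zero at any point, and $Z=z_w$ within distance 2 of the box of $w$. With $\kappa=1/(4d)$, the floor and crest heights are
$$a(x)=a_2(p)+\kappa\|z-Z(p)\|_1,\qquad b(x)=b_2(p)+\kappa\|z-Z(p)\|_1.$$
The planar partial derivatives of the added term are at most $\frac12$ in absolute value.

Call a signed coordinate vector $X$ an *ascent direction* of a function $u$ at $x$ if, almost everywhere on $Q(x)$, $\partial_Xu\ge\kappa$ and $\mathbf 1_W$ is non-decreasing along $X$.

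**Lemma A.2.**

(a) If $Q(x)\not\subset W$, then $a$ is $\mathcal O(1)$-Lipschitz on $Q(x)$. It has an ascent direction at $x$ unless $\|p-c^*\|_\infty\le0.3$.

(b) If $Q(x)$ meets $W$, then $b$ is $\mathcal O(1)$-Lipschitz on $Q(x)$ and has an ascent direction at $x$.

In both cases, the gradient on $Q(x)$ depends on the labels only through their differences along tree edges within distance 2 of $p$.

*Proof.* In (a), $p$ is within $0.26$ of $\mathcal T$. In (b), it is within $0.26$ of $\mathcal T^*$, of a door, or of the exterior of the square. In either case at most two weights are non-zero on $Q(x)$. They sum to 1 and their labels differ by at most 3, with difference zero across a door. This proves the Lipschitz bounds and the last statement.

Suppose that the planar projection of $Q(x)$ meets the square of a door of a fence $w$, and that $|z_i-z_{w,i}|\ge0.1$ for some $i$. Then $Z=z_w$ on $Q(x)$, and the direction that increases $|z_i-z_{w,i}|$ serves for both $a$ and $b$.

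Otherwise $W$ agrees with $W_2\times\mathbb R^{d-2}$ on $Q(x)$. It suffices to find a planar direction along which $\mathbf 1_{W_2}$ is non-decreasing and the derivative of $a_2$, respectively $b_2$, is at least 1. For $a_2$ there are two cases.

- *$p$ is within $0.3$ of a cell $c\ne c^*$.* Then $a_2=10A(c)+\alpha_c$ on $Q(x)$. Put $y=\langle p-c,e^\perp\rangle$. If $|y|\ge0.1$, take $X=\operatorname{sign}(y)e^\perp$, which points toward the nearest integer. If $|y|<0.1$, take $X=e$. This works because neither the square of $c$ nor the square between $c$ and its parent lies in $W_2$.
- *$p=c'+te+ye^\perp$ with $0.3<t<0.7$ and $|y|\le0.26$, where $c'$ is the parent of $c=c'+e$.* Take $X=e$. The indicator is constant along $e$ on $Q(x)$, and $\partial_e\alpha_c=\partial_e\alpha_{c'}=1$ there. Since $\partial_e\phi_c\ge0$ and $|\alpha_c|,|\alpha_{c'}|\le1$,
$$\partial_ea_2=1+(\partial_e\phi_c)\,[10(A(c)-A(c'))+\alpha_c-\alpha_{c'}]\ge1.$$

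The same two cases apply to $-b_2$, with posts in place of cells, $-B$ in place of $A$, and $W_2$ exchanged with its complement. Reversing the direction obtained gives the claim for $b_2$.

It remains to treat $o$. Along an edge to $o$, the last bracket in $b_2$ has outward derivative 1 and is at least $10B(o)$, so the second computation still applies. If $|p_i|\ge R-0.3$, only that bracket is active, and $X=\operatorname{sign}(p_i)e_i$ works. $\square$

### A.3 Smoothing and hidden steps

For an integer $\Lambda\ge10$, let $k_1$ be the probability density proportional to $(1-10^4t^2)_+^\Lambda$, and let $k(x)=\prod_ik_1(x_i)$. Define
$$s=k*\mathbf 1_W,\qquad\bar a=k*a,\qquad\bar b=k*b,\qquad H=2^{\Lambda/2}.$$

**Lemma A.3.** Everywhere,
$$\|\nabla s\|=\mathcal O(\Lambda),\qquad H\|\nabla^2s\|=\mathcal O(\Lambda H\|\nabla s\|+1),\qquad\|\nabla s\|_1\ge s(1-s).$$
Where $s<1$, we have $\|\nabla\bar a\|=\mathcal O(1)$ and $\|\nabla^2\bar a\|=\mathcal O(\Lambda)$. The same bounds hold for $\bar b$ where $s>0$.

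*Proof.* We have $\sup k_1=\mathcal O(\Lambda)$. Distinguishing whether $1-10^4t^2\ge\frac12$ gives $|k_1'|=\mathcal O(\Lambda k_1+\Lambda^22^{-\Lambda})$. Hence
$$\|\nabla k\|=\mathcal O(\Lambda k+\Lambda^{d+1}2^{-\Lambda})=\mathcal O(\Lambda k+1/H).$$
In particular $\int\|\nabla k\|=\mathcal O(\Lambda)$. This bounds $\nabla s$ and, with Lemma A.2, the derivatives of $\bar a$ and $\bar b$.

By (2), the measure $\mu_i=\partial_i\mathbf 1_W$ has one sign and mass $\mathcal O(1)$ on $Q(x)$. Therefore
$$\|\nabla\partial_is\|\le\|\nabla k\|*|\mu_i|=\mathcal O(\Lambda|\partial_is|+1/H).$$

Finally, $s(1-s)$ is the variance of $\mathbf 1_W(x-Y)$ for $Y\sim k$. Given all coordinates but $Y_i$, this indicator is constant or has one jump at some $t$. In the latter case its conditional variance is at most $\int_{|t|}^{0.01}k_1\le k_1(t)$. All jumps have the same sign, so the expected conditional variance is at most $|\partial_is|$. The Efron–Stein inequality gives the last claim. $\square$

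Fix a smooth non-decreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For an integer $K\ge2$ and $U$ uniform on $[0,\frac12]$, define the staircase
$$\chi(t)=\frac1K\sum_{j=0}^{K-1}\psi\big(K[K(3t-1)-j-U]\big).$$
It vanishes for $t\le\frac13$ and equals 1 for $t\ge\frac23$. With $\bar\chi(t)=\min\{1,(3t-1)_+\}$, for each $t$ we have
$$|\chi-\bar\chi|\le\frac1K,\qquad|\chi'|=\mathcal O(K),\qquad|\chi''|=\mathcal O(K^3),\qquad\mathbb P_U(\chi'(t)\ne0)\le\frac2K.\tag{3}$$
The unscaled hard function is
$$\Phi=Hs+(1-\chi(s))\bar a+\chi(s)\bar b.$$
Its starting point $y_0$ is the south-west cell of the yard, with $z=0$.

**Lemma A.4.** Suppose that $\Lambda$ exceeds a sufficiently large constant and $H\ge\Lambda^3K^3R^2$. For all $\omega$ and $U$:

(a) $\Phi(y_0)-\inf\Phi=\mathcal O(Mr)$;

(b) $\|\nabla^2\Phi\|\le C_1\Lambda(1+\|\nabla\Phi\|)$, where $C_1$ depends only on $d$;

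(c) $\|\nabla\Phi(x)\|\ge\kappa$ unless $\|p-c^*\|_\infty\le0.3$.

*Proof.* We have $\bar a\ge-\mathcal O(1)$ and $\bar b\ge-\mathcal O(R^2)$, and $\bar b$ enters $\Phi$ only where $Hs\ge H/3$. Thus $\Phi\ge-\mathcal O(1)$. Also $\Phi(y_0)=\bar a(y_0)=\mathcal O(Mr)$. This proves (a).

Where $s\le\frac13$, the first two derivatives of $\Phi$ are those of $Hs+\bar a$. Then $H\|\nabla s\|\le\|\nabla\Phi\|+\mathcal O(1)$, and Lemma A.3 gives (b). An ascent direction $X$ of $a$ satisfies $\partial_Xs\ge0$ and $\partial_X\bar a\ge\kappa$, which gives (c). Where $s\ge\frac23$, use $b$ in the same way.

In the remaining region, $\|\nabla s\|=\Omega(1)$ and $|\bar b-\bar a|=\mathcal O(R^2)$. By (3) and Lemma A.3, the first two derivatives of $\Phi-Hs$ are $\mathcal O(K^3R^2\Lambda^2)=\mathcal O(H/\Lambda)$. Hence $\|\nabla\Phi\|\ge\frac12H\|\nabla s\|=\Omega(H)$, and (b) and (c) follow. $\square$

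We shall compare $\nabla\Phi$ with the vector field
$$G_\omega=H\nabla s+(1-\bar\chi(s))\nabla\bar a+\bar\chi(s)\nabla\bar b,$$
which does not depend on $U$. Say that $x$ *hits* a site if it is within distance $0.3$ of it. A point hits at most one candidate site. Lemmas A.1–A.3 give three properties.

- **(G1)** $\|G_\omega-H\nabla s\|=\mathcal O(1)$. The vector $\nabla s(x)$ depends on $\omega$ only through the open site that $x$ hits, if there is one.
- **(G2)** Changing $\zeta_w$ changes $G_\omega$ only near $w$.
- **(G3)** Changing the path after step $l_0$ changes $G_\omega$ only near the rooms of the old and new paths with index at least $l_0$.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 3.1

We first work without scaling. Let $\bar\sigma$ exceed a large constant, and assume $r^d\ge\bar\sigma^2$. The additive noise has density $\varphi(\xi)\propto(1-\|\xi\|/\bar\sigma)_+^2$. Write $\varphi_v$ for its translate by $v$. For two densities put $D(f,g)=\int(f-g)^2/(f+g)$, which is at most 2.

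**Lemma B.1.** Let $0<\delta\le1$. There is a density $\varphi^\circ$ such that, whenever $\|u\|,\|v\|\le\delta\bar\sigma$,
$$D(\varphi_u,\varphi_v)=\mathcal O(\delta^2),\qquad\mathrm{TV}(\varphi_u,\varphi_v)=\mathcal O(\delta),\qquad\mathrm{KL}(\varphi_v\|\varphi^\circ)=\mathcal O(\delta^2).$$

*Proof.* Scale to $\bar\sigma=1$. The function $\sqrt\varphi$ is Lipschitz with compact support, so $\int(\sqrt{\varphi_u}-\sqrt{\varphi_v})^2=\mathcal O(\delta^2)$. This gives the first two bounds.

Take $\varphi^\circ\propto(\sqrt\varphi+\delta)^2$ on the Euclidean ball of radius 2. Then $|\sqrt{\varphi_v}-\sqrt{\varphi^\circ}|=\mathcal O(\delta)$ and $\varphi_v=\mathcal O(\varphi^\circ)$. Hence $\mathrm{KL}\le\int(\varphi_v-\varphi^\circ)^2/\varphi^\circ=\mathcal O(\delta^2)$. $\square$

**The random instance.** Apart from the fixed one, the sites are independent and uniform among their candidates. For each dyadic block $I\subset\{1,\dots,M\}$, draw an independent $V_I$ uniform on $[0,1]$. Put
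$$Y_l=\frac1{J+1}\sum_{i=1}^l\sum_{I\ni i}V_I,\qquad\pi_l=(l-\lfloor Y_l\rfloor,\lfloor Y_l\rfloor).$$
The increments of $Y$ lie in $[0,1]$, so $\pi$ is a valid path. We regard the $V_I$ as part of $\omega$.

Define a second instance $\omega'$ with the same sites. Draw $l_0$ uniformly from $\{0,\dots,M/2-1\}$, and resample every $V_I$ with $I\subset(l_0,M]$. Given $l_0$, the pair $(\omega,\omega')$ is exchangeable, and the two paths agree up to step $l_0$. The rooms of a path with index at least $l_0$ form its *tail*.

**Lemma B.2.** There is $\theta=\mathcal O(J^2/M)$ such that, for all $\omega$ and $x$,
$$\mathbb P(x\text{ is near the tail of }\pi'\mid\omega)\le\theta,\qquad\mathbb P(\pi'_M=\pi_M\mid\omega)\le\theta.$$

*Proof.* For $l>l_0$, the interval $(l_0,l]$ contains a dyadic block of size at least $(l-l_0)/4$. Its resampled variable shows that, for every room $v$,
$$\mathbb P(\pi'_l=v\mid\omega,l_0)\le\frac{4(J+1)}{l-l_0}.$$
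Taking $l=M$ proves the second claim. Room $(i,j)$ can be visited only at step $i+j$. Averaging over $l_0$, it lies in the tail with probability at most $\frac2M\big(1+\sum_{t=1}^M4(J+1)/t\big)$. Each point is near only $\mathcal O(1)$ rooms. $\square$

The distribution of instances does not depend on the algorithm, so we may fix the algorithm's random seed. Let it make $T$ queries.

In the *surrogate run*, a query $x$ receives $G_\omega(x)+\xi$. If $x$ hits a site $\zeta_w$, the answer also reports this fact and whether the site is open. Let $N$ be the number of distinct sites hit.

**Lemma B.3.** In the surrogate run, $\mathbb EN\le1+\mathcal O(T/\bar\sigma^2)$.

*Proof.* Fix a fence $w$ with a random site. Condition on the path and all other sites. Stop the run at the first hit of $\zeta_w$, before that query is answered. Let $E$ be the event that a hit occurs, and let $q_w$ count the queries near $w$ in the stopped run. Write $P$ for the joint law of $\zeta_w$ and the stopped run.

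Define a reference law $P^\circ$ with the same uniform site and the same stopping rule. Queries not near $w$ are answered as before. Queries near $w$ receive $H\nabla s^\circ(x)+\xi^\circ$, where $s^\circ$ is computed with the site of $w$ shut. Here $\xi^\circ\sim\varphi^\circ$, for the value $\delta=\mathcal O(1/\bar\sigma)$ supplied by (G1). Reports on other sites are unchanged. By (G2), these answers do not depend on $\zeta_w$. By (G1), Lemma B.1 and the chain rule,
$$\mathrm{KL}(P\|P^\circ)=\mathcal O(\bar\sigma^{-2})\,\mathbb E_Pq_w.$$

Put $\nu=\mathrm e\,r^{-d}$. Condition on the full reference run without stopping, which is independent of $\zeta_w$, and suppose that it has $q$ queries near $w$. Each hits $\zeta_w$ with probability at most $r^{-d}$. The conditional expectation of $\exp(\mathbf 1_E-\nu q_w)$ is therefore at most
$$\mathrm e^{-\nu q}+\nu\sum_{j=1}^q\mathrm e^{-\nu j}\le1.$$
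The entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P^\circ)+\log\mathbb E_{P^\circ}\mathrm e^g$ now gives
$$P(E)\le\big(\nu+\mathcal O(\bar\sigma^{-2})\big)\mathbb E_Pq_w=\mathcal O(\bar\sigma^{-2})\,\mathbb E_Pq_w.$$
Sum over $w$, using that each query is near $\mathcal O(1)$ fences. The fixed site contributes at most 1. $\square$

Say that the algorithm *misses* if the planar part of its output is farther than $0.3$ from $c^*$.

**Lemma B.4.** There are $M_0,c_0>0$ such that, if $M\ge M_0$ and $T\le c_0M\bar\sigma^2/J^2$, the algorithm misses in the surrogate run with probability at least $0.22$.

*Proof.* Let $P^t_\omega(h)$ be the density of the first $t$ answers, including the reports. With $\operatorname{hm}(u,v)=2uv/(u+v)$ and $\operatorname{hm}(0,0)=0$, define
$$S_t=\mathbb E\int\operatorname{hm}\big(P^t_\omega(h),P^t_{\omega'}(h)\big)\,dh,\qquad S_0=1.$$
For $u,v>0$, $\lambda=u/(u+v)$ and probability densities $f,g$, we have
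$$1-\frac{\int\operatorname{hm}(uf,vg)}{\operatorname{hm}(u,v)}=\int\Big[(1-\lambda)f+\lambda g-\frac{fg}{\lambda f+(1-\lambda)g}\Big]=\int\frac{\lambda(1-\lambda)(f-g)^2}{\lambda f+(1-\lambda)g}\le D(f,g).\tag{4}$$

Consider a history $h$ of positive density under both instances. Let $x$ be its next query, and let $f,g$ be the two laws of the answer. By (G3), $f=g$ unless $x$ is near one of the two tails.

Every site already hit has the same status in both instances. So, unless $x$ hits a new site, the reports agree, and (G1) and Lemma B.1 give $D(f,g)=\mathcal O(\bar\sigma^{-2})$. Thus
$$D(f,g)\le\Gamma\,(\iota+\iota'),\qquad\Gamma=\mathcal O(\bar\sigma^{-2})+2\cdot\mathbf 1[x\text{ hits a new site}],$$
where $\iota,\iota'$ indicate that $x$ is near the tail of $\pi,\pi'$ respectively. The factor $\Gamma$ depends only on $h$ and the common sites.

Apply (4), exchangeability, the bound $\operatorname{hm}(u,v)\le2u$ and Lemma B.2, in that order:
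$$S_t-S_{t+1}\le4\,\mathbb E\int P^t_\omega(h)\,\Gamma\,\iota'\,dh\le4\theta\,\mathbb E\int P^t_\omega(h)\,\Gamma\,dh.$$
Summing over $t$ and using Lemma B.3 gives $1-S_T=\mathcal O(\theta)(1+T/\bar\sigma^2)$. For suitable $M_0,c_0$, both $1-S_T$ and $\theta$ are at most $0.05$.

If the targets differ, every output misses at least one of them. Since $\min(u,v)\ge\frac12\operatorname{hm}(u,v)$, we obtain $2\,\mathbb P(\text{miss})\ge\frac12(S_T-\theta)\ge0.45$. $\square$

**Lemma B.5.** Replacing $G_\omega$ by $\nabla\Phi$, with $U$ independent of $\omega$, changes the probability of missing by $\mathcal O(T/K)$.

*Proof.* We have
$$\nabla\Phi-G_\omega=\chi'(s)(\bar b-\bar a)\nabla s+(\chi(s)-\bar\chi(s))(\nabla\bar b-\nabla\bar a).$$
By (3) and Lemma B.1, the two answer laws at $x$ are within total variation $\mathbf 1[\chi'(s(x))\ne0]+\mathcal O(1/K)$. Couple the runs one query at a time. The probability that they separate is at most the expected sum of these quantities along the surrogate run. That run is independent of $U$, so (3) bounds the expectation by $\mathcal O(T/K)$. $\square$

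**Choice of parameters.** Put
$$g=40d\epsilon,\qquad\bar\sigma=\sigma/g,\qquad r=\lceil\bar\sigma^{2/d}\rceil,\qquad K=\lceil n^{d+2}\rceil,\qquad\Lambda=\lceil C_2\log n\rceil.$$
Let $M$ be the largest power of two not exceeding $c_1n/(r\Lambda)$. We choose $C_2$ large, then $c_1\le1$ small, then $C$ large and $c$ small.

The hypotheses of the theorem ensure that $\bar\sigma$ is large, $r\ge4$ and $M\ge M_0$. Since $R\le30n$, the hypothesis of Lemma A.4 holds for large $C_2$. Define
$$F(x)=g\lambda\,\Phi\Big(y_0+\frac{x-x_0}\lambda\Big),\qquad\lambda=\frac{40dC_1\Lambda}{L_1},$$
and multiply the noise by $g$.

Assumption 2.3 holds by construction. By Lemma A.4(b),
$$\|\nabla^2F\|\le\frac{L_1}{40d}\big(g+\|\nabla F\|\big)\le L_1\epsilon+L_1\|\nabla F\|\le L_0+L_1\|\nabla F\|.$$
By Lemma A.4(a), the initial gap is $\mathcal O(\epsilon\Lambda Mr/L_1)=\mathcal O(c_1\Delta)$, which is at most $\Delta$ for small $c_1$.

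Finally, $M=\Omega(n\bar\sigma^{-2/d}/\log n)$ and $J=\mathcal O(\log n)$. The value of $T$ in the theorem therefore satisfies Lemma B.4 for small $c$. Also $T\le n^{d+1}$, so the loss in Lemma B.5 is $\mathcal O(1/n)\le0.02$.

The algorithm thus misses with probability at least $1/5$, averaged over $\omega$, $U$ and its seed. The same then holds for some fixed $\omega$ and $U$. On a miss, Lemma A.4(c) gives $\|\nabla F(\hat x)\|\ge g\kappa=10\epsilon$. $\square$

### B.2 Proof of Theorem 3.2

By adding unused variables, we may assume $d=3$.

**Lemma B.6.** Suppose that $\|\nabla^2F\|\le L$ on a box with longest side $h$. Let $x$ be a point of the box and $P$ an axis-parallel rectangle in it. With probability at least $1-\delta$, one can approximate $F(y)-F(x)$ to within $\tau$ for all $y\in P$, using
$$\tilde{\mathcal O}\big(1+Lh^2/\tau+\sigma^2h^2/\tau^2\big)$$
queries. The dependence on $1/\delta$ is logarithmic.

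*Proof.* Estimate the increment of $F$ along a segment of length $t$ by a Riemann sum of $q$ stochastic directional derivatives. The bias is at most $Lt^2/q$. By Hoeffding's inequality, the random error is at most $\sigma t\sqrt{2\log(2/\delta')/q}$ with probability $1-\delta'$. So accuracy $\tau'$ costs $\tilde{\mathcal O}(1+Lt^2/\tau'+\sigma^2t^2/\tau'^2)$ queries.

Let $j^*$ be the least non-negative integer with $Lh^24^{-j^*}\le\tau$. For $j\le j^*$, place a $(2^j+1)\times(2^j+1)$ grid on $P$. Link each grid point to a nearest point of the preceding grid, or to $x$ if $j=0$. Level $j$ has $\mathcal O(4^j)$ links of length $\mathcal O(h2^{-j})$.

Estimating all links to accuracy $\tau/(2j^*+2)$ has the stated cost, and gives error at most $\tau/2$ on the finest grid. Bilinear interpolation adds at most $Lh^24^{-j^*}/4\le\tau/4$. $\square$

We take $\delta$ small enough that all estimates below are correct together with probability $9/10$, and argue on that event. The algorithm halts if it exceeds its query budget.

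**Finding a trap.** Put $\rho=\min\{1/(4L_1),\Delta/\epsilon\}$, with $1/0=\infty$. Let $x$ be the current point, initially $x_0$. By Gronwall's inequality, on the cube $x+[-\rho,\rho]^3$ the Hessian has norm at most $2(L_0+L_1\|\nabla F(x)\|)$.

Draw one stochastic gradient $v$ at $x$. If $\|v\|\ge8(\sigma+L_0\rho)$, move to $x-\rho v/\|v\|$. This decreases $F$ by at least
$$\rho(\|v\|-\sigma)-\rho^2\big(L_0+L_1(\|v\|+\sigma)\big)\ge\rho\sigma\ge\rho\epsilon.$$

Otherwise the Hessian on the cube has norm at most $L=7(L_0+\sigma/\rho)$. Apply Lemma B.6 to the six faces with $\tau=\epsilon\rho/16$. If some estimate is at most $-\epsilon\rho/8$, move to that point, which decreases $F$ by at least $\epsilon\rho/16$. If not, the cube satisfies
$$F(y)>F(x)-\eta\|y-x\|\quad\text{for all }y\text{ on its boundary},\tag{5}$$
with $\eta=\epsilon/4$, and this phase ends.

There are $\mathcal O(\Delta/(\epsilon\rho))$ rounds, each costing $\tilde{\mathcal O}(L_0\rho/\epsilon+\sigma^2/\epsilon^2)$. Since $\Delta/(\epsilon\rho)=\max\{1,4\Delta L_1/\epsilon\}$, the total is within the claimed bound.

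**Shrinking the trap.** We perform $N'=\mathcal O(\log(2+L\rho/\epsilon))$ cuts. Suppose that the current box contains $x$, satisfies (5) and has longest side $h$. Let $P_1,P_2$ be its cross-sections at one third and two thirds of that side. Estimate $F-F(x)$ on them by $\hat F$, with accuracy $\tau=\epsilon h/(100N')$.

Minimize $\hat F(y)+\eta\|y-x\|$ over $P_1\cup P_2$. Let $x'$ be a minimizer if the minimum is at most $-\tau$, and let $x'=x$ otherwise. In both cases $F(x')+\eta\|x'-x\|\le F(x)$, so (5) holds for $x'$ by the triangle inequality. In both cases we also have
$$F(y)\ge F(x')-\eta\|y-x'\|-2\tau\qquad(y\in P_1\cup P_2).$$

One of the two sections is at distance at least $h/6$ from $x'$. Cut there and keep the part containing $x'$. The cut side shrinks to at most $2h/3$. The new box satisfies (5) with $x'$ and $\eta+\epsilon/(4N')$ in place of $x$ and $\eta$. Each cut costs $\tilde{\mathcal O}(L_0\rho/\epsilon+\sigma^2/\epsilon^2)$.

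After $N'$ cuts the diameter is at most $\epsilon/(2L)$, and $\eta\le\epsilon/2$. By (5), a minimizer of $F(y)+\eta\|y-x\|$ over the box is an interior point, so $\|\nabla F\|\le\eta$ there. Hence the final point satisfies $\|\nabla F(x)\|\le\epsilon$. $\square$
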